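# The Computational Price of Correlations in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

A planner who knows only marginal distributions can hedge against the worst joint distribution, which is intractable, or assume independence, at a loss that Agrawal, Ding, Saberi, and Ye called the price of correlations. We determine how well any efficient method can do. Fix an arbitrary family of nonnegative nondecreasing functions on finite ordered domains, and consider the costs generated from it by splitting variables and taking nonnegative sums. Assuming P ≠ NP, we give a formula for the best constant ratio $\gamma$ within which the robust problem can be approximated in polynomial time. When $\gamma$ is finite, the ratio $\gamma+\epsilon$ is attained by joining the marginals with one Archimedean copula that depends only on the family and on $\epsilon$. The price of correlations of the family lies between $\gamma$ and $e^{O(\gamma)}$, and the exponential is necessary. Hence a constant ratio is achievable exactly when the price of correlations is bounded. The known bounds for submodular and cost-sharing functions turn out to be optimal among polynomial-time algorithms. For every finite family with unbounded price of correlations, an explicit copula loses only $O(\log n)$ on $n$ random variables, and $(\log n)^{1-\epsilon}$ is impossible unless NP has quasipolynomial algorithms.

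*Subject classifications:* stochastic optimization; correlation gap; copulas; hardness of approximation.

## 1. Introduction

A power company that stations repair crews can estimate from its records how often each district suffers an outage. It knows much less about which districts will fail together, although the cost of its plan depends heavily on this. Insurers and retailers face the same difficulty with simultaneous claims and simultaneous demands.

Let $\xi=(\xi_1,\dots,\xi_n)$ be the uncertain data, and let $\mathcal P$ be the set of joint distributions, or *couplings*, with given marginals $p_1,\dots,p_n$. The distributionally robust stochastic program with cost $h$ is

$$
\text{(DRSP)}\qquad \min_{x\in C}\ g(x),\qquad g(x)=\max_{p\in\mathcal P}\mathbb E_p[h(x,\xi)].
$$

Agrawal et al. (2012) studied the decision $x_I$ that is optimal under independence, and called $g(x_I)/\min g$ the *price of correlations* (POC). They bounded it through the *correlation gap*, the ratio of the worst-case expected cost to the expected cost under independence. Their Theorem 4 states that, for nonnegative monotone costs, this gap is at most $e/(e-1)$ under submodularity (see also Calinescu et al. 2007). It is at most $2\beta$ if there is a cross-monotonic, $\beta$-budget balanced cost-sharing scheme. They also gave supermodular and subadditive examples with large POC.

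The correlation gap has since been used in mechanism design (Yan 2011) and rounding (Chekuri et al. 2014). It has been refined for matroids (Husić et al. 2022) and for limited independence (Ramachandra 2026). On the negative side, Agrawal et al. (2012) and Altschuler and Boix-Adserà (2021) proved hardness of the inner maximization for several particular kinds of cost.

This literature leaves the planner with two questions. When POC is small, could a more careful algorithm do better? When it is large, what should replace independence? We answer these questions for classes of monotone costs that are closed under sums and splitting. The replacement is a model in which one random factor, such as the severity of the weather, scales the intensity of all events at once.

The closest hardness results concern maximization. Feige (1998) proved the threshold $1-1/e$ for coverage, and Khot et al. (2008) proved this hardness for submodular welfare. Dudycz et al. (2020) and Barman et al. (2021) obtained Poisson thresholds for concave functions of coverage counts. Our reductions build on theirs. In those problems independent rounding is optimal. In ours the adversary can vary the overall level of demand between scenarios, and the threshold can be exponentially smaller than the correlation gap. In its generality our main theorem resembles that of Raghavendra (2008) for constraint satisfaction, but it does not need the unique games conjecture.

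### 1.1. Cost Families and Copulas

Each $\xi_i$ takes values in a finite chain $\{0,\dots,K_i\}$. We write $\bar p_i(v)=\Pr(\xi_i\ge v)$ for its tails.

**Definition 1.** A *family* $\mathcal B$ is any set of nondecreasing functions, not all zero, from finite products of such chains to the nonnegative rationals. A *term* is a function

$$
\xi\mapsto f(z_1,\dots,z_r),\qquad z_j=\max_{i\in I_j}\phi_i(\xi_i).
$$

Here $f\in\mathcal B$, the sets $I_1,\dots,I_r$ are disjoint, each $\phi_i$ is nondecreasing with $\phi_i(0)=0$, and an empty maximum is $0$. A *cost over* $\mathcal B$ is a nonnegative combination of terms, which may share variables. An *instance* is a cost $h$ together with marginals, and $h^+=\max_{p\in\mathcal P}\mathbb E_p[h]$.

A term lets several sources trigger the same input. This is the split operation of Agrawal et al. (2012). For example, the identity on $\{0,1\}$ generates the coverage functions.

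In the computational problem DRSP$(\mathcal B)$, the input consists of rational marginals, terms $f_1,\dots,f_m$ with the tables of their functions, and a rational polytope $C\subseteq\mathbb R^m_+$. The cost is $h(x,\xi)=\sum_jx_jf_j(\xi)$. A *$\rho$-approximation* is a deterministic polynomial-time algorithm that returns $x\in C$ with $g(x)\le\rho\min g$.

**Definition 2.** Let $T>0$ be a random variable, called the *factor*, and let $\psi(s)=\mathbb E[e^{-sT}]$. Draw $T$, and then draw the $\xi_i$ independently with

$$
\Pr(\xi_i\ge v\mid T)=1-\exp\{-T\psi^{-1}(1-\bar p_i(v))\},\tag{1}
$$

where $\psi^{-1}(0)=\infty$. We write $A_T(h)$ for the resulting expectation of $h$.

Averaging (1) over $T$ gives $\bar p_i(v)$, so this is a coupling. It is the *Archimedean copula* with generator $\psi$, in the form of Marshall and Olkin (1988). A constant factor gives independence, and a finitely valued factor gives a finite mixture of product distributions.

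Suppose that $h^+\le\rho A_T(h)$ for all the costs $h(x,\cdot)$, and let $x_T$ minimize $A_T(h(x,\cdot))$. Then, for all $x\in C$,

$$
g(x_T)\le\rho A_T(h(x_T,\cdot))\le\rho A_T(h(x,\cdot))\le\rho g(x).\tag{2}
$$

This holds for any decision set and any representation of the costs.

**Definition 3.** For $t\ge0$, let $\zeta^t$ have independent coordinates with

$$
\Pr(\zeta_i^t\ge v)=1-e^{-t\bar p_i(v)}\qquad(v\ge1).
$$

Equivalently, $\zeta^t_i$ is the maximum of a Poisson$(t)$ number of draws from $p_i$. The *profile* of an instance is $H(t)=\mathbb E[h(\zeta^t)]$. Put

$$
\widehat H=\sup\{\mathbb E[H(T)]:T\ge0,\ \mathbb E[T]\le1\},\qquad 
\gamma(\mathcal B)=\sup\frac{h^+}{\widehat H}.
$$

The second supremum is over all instances, with $0/0=1$. Let $\kappa(\mathcal B)$ be the supremum of their correlation gaps.

**Theorem 1.** *Let $\mathcal B$ be any family, and let $\gamma=\gamma(\mathcal B)$.*

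*(a) If $\gamma<\infty$, then DRSP$(\mathcal B)$ has a $\gamma$-approximation. Moreover, for each $\epsilon>0$ there is a finitely valued factor $T$ such that $h^+\le(\gamma+\epsilon)A_T(h)$ for every instance.*

*(b) Unless P = NP, DRSP$(\mathcal B)$ has no $\rho$-approximation for any constant $\rho<\gamma$. This includes the case $\gamma=\infty$, and it holds for binary variables with identical marginals.*

### 1.2. Our Results

- *An optimal surrogate.* By Theorem 1 and (2), one copula, chosen before the instance is seen, matches the best constant ratio of any polynomial-time algorithm up to $\epsilon$, assuming P ≠ NP.

- *Bounded POC is necessary.* We prove $\gamma\le\kappa\le\gamma(1+e^{4\gamma})$. Thus, assuming P ≠ NP, a family admits a constant approximation only if ignoring correlations already gives one. A common factor can nevertheless improve the constant exponentially.

- *Unbounded POC.* One explicit copula gives $O(\log n)$ for every finite family, and for fixed moments of monotone submodular costs. Unless NP has quasipolynomial algorithms, $(\log n)^{1-\epsilon}$ is impossible for every finite family with unbounded POC, and for sums of squared coverage functions.

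- *Exact thresholds.* The thresholds for monotone submodular functions and for monotone $\beta$-cost-sharing functions are $e/(e-1)$ and $2\beta$. The threshold $2\beta$ also holds for welfare maximization with identical utilities.

Upper bounds are proved in §2, lower bounds in §3, and the applications in §4.

## 2. Upper Bounds

Besides Theorem 1(a), this section proves two results.

**Theorem 2.** *Every family satisfies $\gamma\le\kappa\le\gamma(1+e^{4\gamma})$.*

For the second result, let

$$
\theta=\frac{\ln(2n)}{1+\ln(2n)},\qquad D_n=2e(1+\ln(2n)).
$$

Let $T_n$ be the positive integer-valued factor with $\mathbb E[s^{T_n}]=1-(1-s)^\theta$. The associated copula is that of Joe (1993).

**Theorem 3.** *Let $h$ be a cost over $\mathcal B$ on $n$ variables, with arbitrary marginals.*

*(a) If every member of $\mathcal B$ has at most $r$ inputs, then $h^+\le4r\ln(2r)\,D_n\,A_{T_n}(h)$.*

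*(b) If $\kappa=\kappa(\mathcal B)<\infty$ and $\varphi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and convex, then*

$$
\max_{p\in\mathcal P}\mathbb E_p[\varphi(h)]\le D_n\,A_{T_n}(\varphi(\kappa h)).
$$

### 2.1. Properties of the Profile

The profile is bounded, continuous, and nondecreasing. We also need the following facts.

**Lemma 1.**

*(i) If $T\ge0$ and $\mathbb E[T]\le1$, then $\mathbb E[H(T)]\le h^+$. In particular, $H(t)\le th^+$ for $t\ge1$.*

*(ii) If in addition $T>0$, then $\mathbb E[H(T)]\le A_T(h)$.*

*(iii) $\kappa(\mathcal B)=\sup h^+/H(1)$, with the supremum over all instances.*

*Proof.* (i) The tails of $\zeta^T_i$ are at most $\bar p_i$. We can therefore raise its coordinates to obtain a coupling, and this cannot decrease $h$. For the second claim, take $T=t$ with probability $1/t$ and $T=0$ otherwise.

(ii) Since $\psi(s)\ge1-s$, we have $\psi^{-1}(1-s)\ge s$ for $s\in[0,1]$. Given $T$, the product distribution (1) therefore dominates that of $\zeta^T$.

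(iii) Part (ii) with $T=1$ gives "$\le$". For the converse, replace each $\xi_i$ by the maximum of $m$ new variables with tails $\bar p_i(v)/m$, $v\ge1$. The result is again a cost over $\mathcal B$. Its worst-case value is at least $h^+$, because we may give the value $\xi_i$ to a uniformly chosen copy. Its expectation under independence tends to $H(1)$ as $m\to\infty$. □

### 2.2. One Factor for the Whole Family

In Definition 3 the factor may depend on the instance. Closure under sums removes this dependence.

**Lemma 2.** *If $\gamma<\infty$, there is a random variable $T\ge0$ with $\mathbb E[T]\le1$ such that*

$$
h^+\le\gamma\,\mathbb E[H(T)]\quad\text{for every instance.}\tag{3}
$$

*Proof.* The set $\mathcal M$ of probability measures on $[0,\infty)$ with mean at most one is convex and weakly compact. For each instance, (3) defines a closed subset of $\mathcal M$. It suffices to show that any finitely many of these subsets intersect.

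Given instances $h_1,\dots,h_m$, consider the compact convex set

$$
\Big\{\Big(\gamma\int H_j\,d\nu-h_j^+\Big)_{j\le m}:\nu\in\mathcal M\Big\}.
$$

If it misses $\mathbb R^m_+$, strict separation gives weights $w_j\ge0$ with

$$
\gamma\max_{\nu\in\mathcal M}\int\sum_jw_jH_j\,d\nu<\sum_jw_jh_j^+.
$$

Place the instances on disjoint sets of variables. Then $\sum_jw_jh_j$ has profile $\sum_jw_jH_j$ and worst-case value $\sum_jw_jh_j^+$. This contradicts the definition of $\gamma$. □

**Lemma 3.** *Suppose that $\sum_jw_jf_j^+\le\rho h^+$ for every instance $h=\sum_jw_jf_j$ on $n$ variables, where the $f_j$ are terms. Then DRSP$(\mathcal B)$ has a $\rho$-approximation on such instances.*

*Proof.* We have $g(x)\le\sum_jx_jf_j^+\le\rho g(x)$, so it suffices to compute each $f_j^+$ and solve a linear program over $C$.

For a term, maximize $\mathbb E[f(z)]$ over distributions on the entries of its table, subject to

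$$
\Pr(z_j\ge v)\le\sum_{i\in I_j}\Pr(\phi_i(\xi_i)\ge v)\qquad(j\le r,\ v\ge1).
$$

This linear program has polynomial size. By the union bound, its value is at least the worst-case value of the term.

For the reverse inequality, use the maximally dependent coupling within each $I_j$ (cf. Lai and Robbins 1976). Lay out the events $\{\phi_i(\xi_i)=v\}$ as consecutive subintervals of $[0,1]$, in decreasing order of $v$, until $[0,1]$ is full. Then complete each variable to its marginal. The maximum attains, for all $v$ at once, the displayed bound truncated at one. Since the $I_j$ are disjoint, these couplings can be joined so that the vector of maxima dominates any given feasible $z$. □

*Proof of Theorem 1(a).* Apply (3) to each term, add, and use Lemma 1(i). This verifies the hypothesis of Lemma 3 with $\rho=\gamma$.

For the copula, fix $\delta\in(0,1/2)$. Multiplying all tails at positive levels by $1-\delta$ produces an instance with profile $H((1-\delta)t)$ and worst-case value at least $(1-\delta)h^+$. Thus

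$$
(1-\delta)h^+\le\gamma\,\mathbb E[H((1-\delta)T)].
$$

Choose $\Lambda\ge1$ with $\gamma\,\mathbb E[T\mathbf 1_{T>\Lambda}]\le\delta$. By Lemma 1(i), the event $T>\Lambda$ contributes at most $\delta h^+$ to the right side.

Let $T'$ be $(1-\delta)T\mathbf 1_{T\le\Lambda}$ rounded up to a positive multiple of $\delta$. It is positive, finitely valued, and has mean at most one. Lemma 1(ii) gives

$$
(1-2\delta)h^+\le\gamma\,\mathbb E[H(T')]\le\gamma A_{T'}(h).
$$

Taking $\delta$ small completes the proof. □

### 2.3. Removing the Factor

The idea behind Theorem 2 is that a factor of mean one cannot put much weight on many different scales. Since (3) holds at every scale, profiles must grow almost linearly at most.

*Proof of Theorem 2.* Lemma 1(iii) and $\widehat H\ge H(1)$ give $\gamma\le\kappa$. For the other inequality assume $\gamma<\infty$, take $T$ from Lemma 2, and fix an instance.

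For a point $y$ and $b\in[0,1]$, let $y^{[b]}$ retain each coordinate of $y$ independently with probability $b$ and set the others to zero. Consider the marginals under which $\xi_i=y_i$ with probability $b$ and $\xi_i=0$ otherwise. Their worst-case value is at least $bh(y)$. Applying (3) to them gives

$$
b\,h(y)\le\gamma\,\mathbb E\big[h\big(y^{[\min(1,bT)]}\big)\big].
$$

Now take $y=\zeta^s$, formed from the original marginals. For $c\in[0,1]$, the vector $(\zeta^s)^{[c]}$ is dominated by $\zeta^{cs}$, because $c(1-e^{-a})\le1-e^{-ca}$. With $s\ge1$, $\sigma\in(0,1]$, and $b=\sigma/s$, we obtain

$$
\sigma\,\frac{H(s)}s\le\gamma\,\mathbb E[H(\min(s,\sigma T))].\tag{4}
$$

Define a measure on $[0,\infty)$ by

$$
w(B)=\int_{e^{-2\gamma}}^1\Pr(\sigma T\in B)\,\frac{d\sigma}{\sigma^2}.
$$

It has no atoms in $(0,\infty)$, and $\mathbb E[T]\le1$ gives

$$
w([0,\infty))\le e^{2\gamma},\qquad \int t\,dw(t)\le2\gamma,\qquad w([s,\infty))\le\frac1s.
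$$

The last bound uses $\int_{s/T}^\infty\sigma^{-2}d\sigma=T/s$.

Put $a(s)=H(s)/s$. Divide (4) by $\gamma\sigma^2$ and integrate over $[e^{-2\gamma},1]$ to get

$$
2a(s)\le\int H(\min(s,t))\,dw(t)\le e^{2\gamma}H(1)+\int_{(1,s)}a(t)\,t\,dw(t)+a(s).
$$

Subtract $a(s)$. Grönwall's inequality for the measure $t\,dw(t)$ yields $a(s)\le e^{4\gamma}H(1)$ for all $s\ge1$. Hence $H(t)\le(1+e^{4\gamma}t)H(1)$ for all $t\ge0$. Substituting into (3) gives $h^+\le\gamma(1+e^{4\gamma})H(1)$, and Lemma 1(iii) finishes the proof. □

### 2.4. An Explicit Copula

**Lemma 4.** *Let $p\in\mathcal P$, let $U$ be an event with $p(U)=\alpha>0$, and let $\lambda\ge1$. There are a distribution $p'$ concentrated on $U$ and a number $m$ with*

$$
\Pr(T_n\ge m)\ge\frac{\alpha}{\lambda D_n}
$$

*such that, given any value $T_n\ge m$, the distribution (1) dominates the vector $\zeta^\lambda$ formed from the marginals of $p'$.*

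*Proof.* The generating function of $\Pr(T_n>j)$ is $(1-s)^{\theta-1}$. For $j\ge1$, Bernoulli's inequality gives

$$
\Pr(T_n>j)=\prod_{i=1}^j\Big(1-\frac\theta i\Big)\ge(1-\theta)\prod_{i=2}^j\Big(1-\frac1i\Big)^\theta=(1-\theta)j^{-\theta}.
$$

Hence $\Pr(T_n\ge m)\ge(1-\theta)m^{-\theta}$ for all real $m\ge1$. The choice $m=2e\lambda\alpha^{-1/\theta}$ gives the stated probability.

Call coordinate $i$ *exceptional* if $\bar p_i(\xi_i)<\alpha/(2n)$. This has probability less than $\alpha/(2n)$. Let $p'$ be $p$ conditioned on $U$ and on no coordinate being exceptional. The conditioning event has probability at least $\alpha/2$.

Fix $i$ and $v\ge1$, and put $b=\bar p_i(v)/\alpha$. Then $\bar p'_i(v)\le2b$, and $\bar p'_i(v)=0$ if $b<1/(2n)$. For the factor $T_n$,

$$
\psi^{-1}(1-s)=-\ln(1-s^{1/\theta})\ge s^{1/\theta}.
$$

So if $b\ge1/(2n)$ and $T_n\ge m$, then

$$
T_n\psi^{-1}(1-\bar p_i(v))\ge2e\lambda\,b^{1+1/\ln(2n)}\ge2\lambda b\ge\lambda\bar p_i'(v).
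$$

Comparison with (1) proves the domination. □

*Proof of Theorem 3.* (a) It suffices to treat one term $f(z)$. Fix a coupling $p$ and a level $y>0$ with $\alpha=\Pr_p(f(z)\ge y)>0$. Apply Lemma 4 to this event with $\lambda=2r\ln(2r)$.

Let $z_j^*$ be the largest level with $\Pr_{p'}(z_j\ge z_j^*)\ge1/(2r)$. By the union bound, $z\le z^*$ has positive probability under $p'$, so $f(z^*)\ge y$. Under $\zeta^\lambda$,

$$
\Pr(z_j<z_j^*)\le\exp\{-\lambda\Pr\nolimits_{p'}(z_j\ge z_j^*)\}\le\frac1{2r},
$$

so $f(z)\ge y$ with probability at least $1/2$. Under the copula, this event therefore has probability at least $\alpha/(2\lambda D_n)$. Integrate over $y$.

(b) Apply Lemma 4 to $\{h\ge y\}$ with $\lambda=1$. Lemma 1(iii), applied to the marginals of $p'$, shows that under the copula $\mathbb E[h\mid T_n]\ge y/\kappa$ whenever $T_n\ge m$. Thus, for all $y\ge0$,

$$
\Pr\nolimits_p(h\ge y)\le D_n\Pr(\kappa\,\mathbb E[h\mid T_n]\ge y).
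$$

Since $\varphi$ is continuous and nondecreasing, it follows that $\mathbb E_p[\varphi(h)]\le D_n\mathbb E[\varphi(\kappa\,\mathbb E[h\mid T_n])]$. Jensen's inequality completes the proof. □

## 3. Lower Bounds

This section proves Theorem 1(b) and a quantitative version for unbounded POC. Say that $\mathcal B$ *contains a conjunction* if some $f\in\mathcal B$ and some $z$ satisfy $f(z)>0$ and $f(z_je_j)=0$ for every $j$, where $e_j$ is the $j$th unit vector. Let $\mathcal Q$ be the family of the functions $(z_1+\dots+z_k)^2$ on binary inputs, $k\ge1$.

**Theorem 4.** *Suppose that $\mathcal B$ contains a conjunction or that $\mathcal B=\mathcal Q$, and let $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, DRSP$(\mathcal B)$ has no approximation with ratio $(\log n)^{1-\epsilon}$ for all large $n$.*

### 3.1. A Symmetric Proof System

We use two published results.

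- (Petrank 1994.) For some $\epsilon_0>0$, there is a polynomial-time map from Boolean formulas to graphs $G=(V,E)$ with the following property. If the formula is satisfiable, $G$ is 3-colorable. Otherwise every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

- (Raz 1998.) If a two-prover game has value at most $1-\epsilon_1$, its $u$-fold parallel repetition has value at most $c_0^u$. Here $c_0<1$ depends only on $\epsilon_1$ and the sizes of the answer sets.

In the edge–vertex game, one prover receives a uniform edge and colors its endpoints differently. The other receives a uniform endpoint of that edge and colors it. They win if they agree. For an unsatisfiable formula the value is at most $1-\epsilon_0/2$, so the repeated game has value at most $c_0^u$ for an absolute constant $c_0<1$.

Our reduction must specify the marginals without knowing a coloring. Permuting the colors makes this possible, a device used by Feige et al. (2002) and Khot et al. (2008).

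Fix integers $k\ge2$ and $u\ge1$. A *label* of $q\in E^u$ gives a proper coloring of each of its $u$ edges separately, so there are $L=6^u$ labels. Create a binary variable $(a,q,\ell)$ with marginal $1/L$ for each $a\in[k]$, each $q\in E^u$, and each label $\ell$ of $q$. We identify a scenario with the set $S$ of variables equal to one.

A random *test* $\tau=(\mathbf v,q_1,\dots,q_k)$ is drawn as follows. The $u$ vertices of $\mathbf v$ are independent, with probabilities proportional to degree. Then each $q_a$ independently chooses a uniform edge at each of these vertices.

Given $S$ and $\tau$, let $S_a=\{\ell:(a,q_a,\ell)\in S\}$. Let $P_a\subseteq\mathbb F_3^u$ be the set of color vectors that the labels in $S_a$ induce on $\mathbf v$. Put

$$
t=t(S,\tau)=\frac1k\sum_a|S_a|.
$$

Under every coupling, $\mathbb E[t]=1$. A *collision* occurs if $P_a\cap P_b\ne\emptyset$ for some $a\ne b$.

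**Lemma 5.**

*(i) If the formula is satisfiable, the variables can be partitioned into $L$ scenarios such that, for each of them and every test, $P_1=\dots=P_k$ is a single point.*

*(ii) Otherwise, for every $S$ and $\Lambda\ge1$,*

$$
\Pr\nolimits_\tau(\text{collision and }t\le\Lambda)\le k^4\Lambda^2c_0^u.
$$

*Proof.* (i) Fix a proper coloring. For each $u$-tuple of color permutations, select for every $(a,q)$ the label that colors the $j$th edge of $q$ according to the $j$th permuted coloring. Each label arises from exactly one tuple, and the labels selected by one tuple agree on $\mathbf v$.

(ii) Fix $a\ne b$ and play the repeated game as follows. The edge prover, given $q_a$, answers with a uniform member of $S_a$. The vertex prover, given $\mathbf v$, samples $q_b$ and answers with the colors induced by a uniform member of $S_b$. A prover whose set is empty answers arbitrarily. They win with probability at least

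$$
(k\Lambda)^{-2}\Pr(P_a\cap P_b\ne\emptyset,\ t\le\Lambda),
$$

and with probability at most $c_0^u$. Sum over the pairs $a,b$. □

A uniformly chosen part of the partition in (i) is a coupling of the prescribed marginals.

### 3.2. From Values to Decisions

An approximation algorithm returns a decision and need not reveal its value. The next lemma, a self-reduction in the style of Selman (1979), shows that no part of a hardness gap is lost on this account.

**Lemma 6.** *Suppose that a reduction maps satisfiable formulas to instances of worst-case value at least $A$, and unsatisfiable ones to instances of value at most $B$. Let $\rho B<A$, and let $M>A/(A-\rho B)$ be a fixed integer. Then satisfiability can be decided with polynomially many calls to the reduction and to a $\rho$-approximation, each call to the latter combining $M$ instances.*

*Proof.* Given formulas $\Phi_1,\dots,\Phi_M$, let $h_a$ be the instance for $\bigvee_{b\ne a}\Phi_b$. Put these instances on disjoint variables, and use the cost $\sum_ay_ah_a$ with $y$ in the unit simplex. Then $g(y)=\sum_ay_ah_a^+$. Run the algorithm and discard a formula $\Phi_a$ whose weight $y_a$ is smallest.

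This never discards the only satisfiable formula. Indeed, if $\Phi_{a^*}$ is the only one, then $h_{a^*}^+\le B$ and all other values are at least $A$. Hence $(1-y_{a^*})A\le\rho B$, which gives $y_{a^*}>1/M$.

Now start with a list containing the input formula. Substitute both values of the next variable into every formula on the list, and discard as above until fewer than $M$ remain. Repeat until all variables are fixed. The final list contains a true formula exactly when the input is satisfiable. □

### 3.3. The Exact Threshold

The reduction turns an arbitrary instance into a gadget, generalizing the partition systems of Feige (1998). For an unsatisfiable formula, the adversary's only useful choice is the distribution of $t$, which plays the role of the factor.

*Proof of Theorem 1(b).* Choose an instance $h$, on $d$ variables, with $h^+>\rho\widehat H$. Both sides are continuous in the weights and marginals; for $\widehat H$ this uses the uniform bound $\Pr(T>\Lambda)\le1/\Lambda$. We may therefore take the instance, and a worst-case coupling $\mu$, to be rational. Let $W=\max h$ and $k\ge\max(2,d)$.

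A *deal* consists of a sample $\xi\sim\mu$ and an independent uniform injection $\iota:[d]\to[k]$. It defines vectors $Y_{\iota(i)}=\xi_ie_i$, and $Y_a=0$ for all other $a$. Their coordinatewise maximum is $\xi$.

Each $Y_a$ is, with probability $d/k$, a draw from $p_i$ placed in a uniform coordinate $i$, and is zero otherwise. The vector $\zeta^{1/k}$ is the maximum of a Poisson$(d/k)$ number of such draws. Comparing Bernoulli and Poisson variables gives

$$
d_{\rm TV}(Y_a,\zeta^{1/k})\le(d/k)^2.\tag{5}
$$

Take an independent deal $(Y_a^c)_{a\in[k]}$ for each $c\in\mathbb F_3^u$, and define

$$
h'(S)=\mathbb E_{\tau,\text{deals}}\Big[h\Big(\bigvee_{a\in[k]}\ \bigvee_{c\in P_a}Y_a^c\Big)\Big].
$$

For a fixed test and fixed deals, each new variable raises at most one coordinate of the argument of $h$ to a fixed level. Hence $h'$ is a cost over $\mathcal B$. For constant $k$ and $u$ it can be written down in polynomial time.

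Suppose the formula is satisfiable. In each scenario of Lemma 5(i), the argument of $h$ is the maximum over one complete deal, and so has distribution $\mu$. Thus $h'(S)=h^+$ in all $L$ scenarios, and $(h')^+\ge h^+$.

Suppose it is unsatisfiable. Fix $S$ and a test with no collision and $t\le\Lambda$. The argument of $h$ is then a maximum of $N\le kt$ vectors from distinct deals, which are independent. The maximum of $N$ independent copies of $\zeta^{1/k}$ is distributed as $\zeta^{N/k}$. By (5), the expectation over the deals is at most

$$
H(N/k)+WN(d/k)^2\le H(t)+W\Lambda d^2/k.
$$

Average over the test and over any coupling. Since $\mathbb E[t]=1$, we have $\mathbb E[H(t)]\le\widehat H$ and $\Pr(t>\Lambda)\le1/\Lambda$. Lemma 5(ii) now gives

$$
(h')^+\le\widehat H+W\Big(\frac1\Lambda+\frac{\Lambda d^2}k+k^4\Lambda^2c_0^u\Big).
$$

Choose $\Lambda$, then $k$, then $u$ so that the right side is less than $h^+/\rho$. Lemma 6 completes the proof. □

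### 3.4. Logarithmic Hardness

We use a sum over geometrically spaced scales, as Demaine et al. (2008) did for unique coverage.

*Proof of Theorem 4.* Let $J$ be a large integer. In both cases we have, up to scaling, a function $F$ of $k$ binary inputs, with $2\le k\le J$, such that

$$
F(1,\dots,1)=1,\qquad F(z)\le\frac Z{kJ}+\min\Big\{1,\frac{2Z(Z-1)}{k^2}\Big\},\qquad Z=\sum_az_a.\tag{6}
$$

For $\mathcal Q$, take $k=J$ and $F=(Z/k)^2$. For a conjunction, keep a minimal set of coordinates of $z$ on which $f$ remains positive. Restricting $f$ to the values $\{0,z_j\}$ on this set, and to zero elsewhere, gives a positive multiple of the AND of $k\ge2$ inputs.

For $j=1,\dots,J$, let $X_j$ be the zero set of a uniformly random affine map $\mathbb F_3^u\to\mathbb F_3^j$. Points belong to $X_j$ with probability $3^{-j}$, pairwise independently. Let $z_a^j$ indicate that $P_a\cap X_j\ne\emptyset$, and define

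$$
h'(S)=\mathbb E_\tau\sum_{j=1}^J3^j\,\mathbb E_{X_j}[F(z^j)].
$$

This is a cost over $\mathcal B$. If the formula is satisfiable, each scenario of Lemma 5(i) has $h'(S)=J$.

Suppose it is unsatisfiable. Fix $S$ and a test without collision, and put $b=3^{-j}$. Pairwise independence gives $\mathbb E[Z]\le bkt$ and $\mathbb E[Z(Z-1)]\le(bkt)^2$. By (6), the $j$th summand vanishes if $t=0$, and otherwise is at most

$$
\frac tJ+2t\min\Big\{bt,\frac1{bt}\Big\}.
$$

Summing two geometric series bounds the total by $7t$.

For every test the total is at most $2\cdot3^J$. So the bound $7t$ also holds, with or without a collision, when $t>3^J$. Lemma 5(ii) with $\Lambda=3^J$ gives

$$
(h')^+\le7+2\cdot27^Jk^4c_0^u\le8
$$

for a suitable $u=O(J)$.

For an input formula of size $N$, take $J=\lceil(\log N)^{2/\epsilon}\rceil$ in all calls of Lemma 6. The instances have size $2^{\mathrm{polylog}\,N}$. Each has $k(6|E|)^u$ variables, so three of them together have $\log n=O(J\log N)$. Hence $(\log n)^{1-\epsilon}\le J/16$ for large $N$. Lemma 6 with $A=J$, $B=8$, and $M=3$ then decides satisfiability in quasipolynomial time. □

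## 4. Applications

### 4.1. When Is a Constant Ratio Possible?

The supremum of POC over the inputs of DRSP$(\mathcal B)$ equals $\kappa(\mathcal B)$. It is at most $\kappa$ by (2). For the converse, offer a choice between a cost $h$ and a constant slightly above the expectation of $h$ under independence. Constants are available, by feeding deterministic variables to a nonzero member of $\mathcal B$. Theorems 1 and 2 now give the following.

**Corollary 1.** *Assume P ≠ NP. For every family, DRSP$(\mathcal B)$ has a constant-factor approximation if and only if its POC is bounded.*

For finite families the condition can be read from the tables.

**Corollary 2.** *Let $\mathcal B$ be finite. If it contains no conjunction, its POC is bounded. Otherwise its POC is unbounded, it has an $O(\log n)$-approximation, and Theorem 4 applies.*

*Proof.* Suppose there is no conjunction, and let $\bar f(z)=\max_jf(z_je_j)$. By finiteness, $\bar f\le f\le M\bar f$ for one constant $M$ and all $f\in\mathcal B$. The terms of $\bar f$ are maxima of nondecreasing functions of single variables, so they are monotone and submodular. Hence $\kappa\le Me/(e-1)$.

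If there is a conjunction, the AND of $k\ge2$ variables with marginals $b$ has correlation gap $b^{1-k}$, which is unbounded. The algorithm follows from Theorem 3(a), applied to each term, and Lemma 3. □

### 4.2. Submodular and Cost-Sharing Functions

For rational $\beta\ge1$, let $\mathcal B_\beta$ consist of the monotone rational set functions that have a $\beta$-cost-sharing scheme. Such a scheme has shares $\chi_i(S)\ge0$ for $i\in S$, nonincreasing in $S$, with

$$
f(S)/\beta\le\sum_{i\in S}\chi_i(S)\le f(S).
$$

**Proposition 1.**

*(i) Every family of submodular functions has $\gamma=\kappa$. If it contains the identity on $\{0,1\}$, both equal $e/(e-1)$.*

*(ii) $\gamma(\mathcal B_\beta)=\kappa(\mathcal B_\beta)=2\beta$.*

*Proof.* (i) Costs over the family are monotone and submodular. Thus $h(y\vee y')-h(y)$ is nonincreasing in $y$. Since $\zeta^{t+s}$ is the maximum of independent copies of $\zeta^t$ and $\zeta^s$, the increment $H(t+s)-H(t)$ is nonincreasing in $t$. So $H$ is concave, $\widehat H=H(1)$, and $\gamma=\kappa$.

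The identity with marginal one has $h^+=1$ and $H(1)=1-1/e$. This matches the upper bound of Agrawal et al. (2012).

(ii) A term inherits a scheme: charge the share of each input to the first variable that activates it. So $\kappa\le2\beta$ by Agrawal et al. (2012).

For the lower bound, take $K$ disjoint blocks of $m\ge2$ elements, each element with marginal $1/K$. Let $b(S)$ be the number of blocks that meet $S$, and put

$$
f_0(S)=\min\Big\{1,\frac{|S|}{m+b(S)}\Big\},\qquad\chi_i(S)=\frac1{\max\{|S|,\,m+b(S)\}}.
$$

Adding an element raises $|S|$ by one and $b(S)$ by at most one, so $f_0$ is monotone. The shares are nonincreasing and sum to $f_0$. Let $f(S)=\beta f_0(S)$ if $S$ contains a whole block, and $f(S)=f_0(S)$ otherwise. Then $f\in\mathcal B_\beta$. Choosing a uniform block shows that $f^+\ge\beta m/(m+1)$.

For $t\le\Lambda$, the set $S=\zeta^t$ has two elements in one block with probability at most $m^2\Lambda^2/K$. Otherwise $f(S)=|S|/(m+|S|)$. Since $\mathbb E|S|\le mt$, Jensen's inequality gives

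$$
H(t)\le\frac t{1+t}+\frac{\beta m^2\Lambda^2}K+\beta\,\mathbf 1_{t>\Lambda}.
$$

Hence $\widehat H\le\frac12+\beta m^2\Lambda^2/K+\beta/\Lambda$. Let $K$, then $\Lambda$, then $m$ tend to infinity. □

For both classes, therefore, no polynomial-time algorithm has a better constant ratio than ignoring correlations, unless P = NP.

### 4.3. Capacity with an Overflow Penalty

Let two sites share one prepaid unit of capacity, and let a second unit cost an integer $\lambda\ge2$. The cost is

$$
f_\lambda(z_1,z_2)=1+\lambda(z_1+z_2-1)^+=1+\lambda z_1z_2.
$$

This is a two-site version of the supermodular example of Agrawal et al. (2012).

**Proposition 2.** *The family $\{f_\lambda\}$ has $\kappa\ge\sqrt\lambda/2$ and $\gamma\le6(\lceil\log_2\lambda\rceil+1)$. Thus exponential growth in Theorem 2 cannot be avoided.*

*Proof.* With both marginals equal to $\lambda^{-1/2}$, the worst-case value is $1+\sqrt\lambda$ and the value under independence is $2$.

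For the upper bound let $J=\lceil\log_2\lambda\rceil$. Let $T=2^j$ with probability $2^{-j}/(J+1)$ for $0\le j\le J$, and $T=0$ otherwise. Then $\mathbb E[T]=1$.

For a term, let $b$ be the minimum of $1$ and the two sums $\sum_{i\in I_j}\Pr(\phi_i(\xi_i)=1)$, $j=1,2$. Its worst-case value is at most $1+\lambda b$, and its profile is at least $1+\lambda(1-e^{-tb})^2$. If $b<1/\lambda$, the ratio is at most two. Otherwise some $j\le J$ has $1\le2^jb<2$, and so

$$
\mathbb E[H(T)]\ge1+\frac{\lambda b(1-1/e)^2}{2(J+1)}\ge\frac{1+\lambda b}{6(J+1)}.
$$

Summing over the terms completes the proof. □

### 4.4. Risk-Averse Objectives

Risk aversion destroys the guarantee for independence, even for additive costs. For $n$ binary variables with marginals $1/n$, the second moment of their sum is at most $2$ under independence and equals $n$ in the worst case.

**Proposition 3.** *Let $q\ge1$, and let every $h(x,\cdot)$ be a cost over a family with $\kappa<\infty$. A decision minimizing $A_{T_n}(h(x,\cdot)^q)$ minimizes the worst-case $q$th moment to within a factor $\kappa^qD_n$. Also, DRSP$(\mathcal Q)$ has an $O(\log n)$-approximation.*

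*Proof.* Use Theorem 3(b) with $\varphi(y)=y^q$, followed by (2). Each term of $\mathcal Q$ is the square of a coverage function, so the same bound and Lemma 3 give the second claim. □

By Theorem 4, the logarithm is nearly optimal for sums of squared coverage functions.

### 4.5. Welfare Maximization

Consider partitioning goods among players who share one utility function, so as to maximize total utility. Agrawal et al. (2012) showed that uniformly random assignment obtains a $1/(2\beta)$ fraction of the optimum for monotone utilities with a $\beta$-cost-sharing scheme.

**Proposition 4.** *For every family $\mathcal B$ and every constant $\rho<\gamma(\mathcal B)$, it is NP-hard to obtain a $1/\rho$ fraction of the optimal welfare when the common utility is a cost over $\mathcal B$. In particular, the fraction $1/(2\beta)$ is best possible unless P = NP.*

*Proof.* Use the utility $h'$ of §3.3 with $L$ players. If the formula is satisfiable, Lemma 5(i) gives a partition of welfare $Lh^+$. Conversely, a uniformly chosen part of any partition is a coupling with marginals $1/L$. For an unsatisfiable formula, the welfare is therefore at most $L(h')^+<Lh^+/\rho$. □

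For submodular utilities this recovers the theorem of Khot et al. (2008).

## 5. Conclusions

For monotone cost classes closed under sums and splitting, one common factor captures all the dependence that a polynomial-time algorithm can use to improve its constant ratio, assuming P ≠ NP. For submodular and cost-sharing functions even this factor is unnecessary. For other families it can improve the ratio exponentially, and for finite families it reduces an unbounded POC to a logarithm.

These results have three limits. The optimal factor in Theorem 1 comes from a compactness argument, and we have no general closed form for it. The lower bounds use sums of terms that share variables, so they do not determine the threshold for a single facility location or Steiner tree network. Finally, the ratios $O(\log n)$ and $(\log n)^{1-\epsilon}$ do not quite meet.
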